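# The Number of Positions Needed by Capacity-Approaching Generalized Product Codes with Irregular Degree Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A generalized product code (GPC) whose component codes correct $t$ erasures can recover at most $t$ erasures per component code. We ask how closely this limit can be approached when the bit degrees are arbitrary but the connection tensors have only $I$ positions. For the asymptotic decoding evolution of Miao et al. and fixed $t\ge2$, we prove that the optimal gap is $e^{-\Theta(I)}$, and that it is $\Theta(1/I)$ for positions of equal size. If component lengths may depend on the position, then for every fixed $\delta>0$ a gap $\varepsilon$ is reached with $O(\log\frac1\varepsilon)$ positions and maximum bit degree $O(\log^{2+\delta}\frac1\varepsilon)$.

## I. Introduction

Product codes (PCs) [1] assemble a long code from short component codes, which are decoded in turn by bounded distance decoding. In the Tanner graph [2], the component codes are the check nodes (CNs) and the bits are the variable nodes (VNs). PCs and staircase codes [3] have VN degree 2, while more recent constructions use higher degrees [4]. Building on Häger et al. [5], Miao et al. [6] describe such GPCs by grouping the CNs into $I$ *positions* and recording their connections in tensors. Their decoding evolution (DE) gives the asymptotic performance for any degree distribution.

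A component decoder that corrects $t$ erasures contributes at most $t$ recovered bits. The decodable load is therefore at most $t$ erasures per CN (see, e.g., [7]). For maximum distance separable component codes, this is the erasure capacity at the design rate. In the examples of [6], degree 3 VNs reduce the gap to this limit. This raises the question of how far a free choice of degrees can go with a given number of positions.

Earlier work closes the gap in two ways. The first is irregularity. For $t=1$, a single position with the heavy-tailed distribution of Luby et al. [8] suffices. Its maximum VN degree is of order $1/\varepsilon$ at gap $\varepsilon$, which Kudekar and Urbanke [9] show to be necessary for single-edge-type low-density parity-check ensembles. Mixtures of component codes at VN degree 2 are optimized in [5]. The second way is spatial coupling [7], [10]. Walzer [11] proves that it reaches the orientability threshold, which tends to $t$ as the VN degree grows. Termination, however, costs at least order $1/I$, and a loss of order $1/I$ remains in the multidimensional coupling of [12].

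In this work, we determine the order of the optimal number of positions. For fixed $t\ge2$, no finite number closes the gap, and $\Theta(\log\frac1\varepsilon)$ positions are necessary and sufficient for gap $\varepsilon$. Positions of equal size are exponentially worse. With unequal component lengths, the logarithmic number of positions can be combined with either an asymptotically optimal average VN degree or a polylogarithmic maximum VN degree. To our knowledge, the latter combination is new even for $t=1$. We also treat mixtures of component codes, which [6] leaves for future work.

All results concern DE, in which the component length tends to infinity before the number of iterations. They apply to erasures, and to errors under miscorrection-free decoding. The potential function comes from [13], and the method of truncating an exactly matched degree distribution comes from [8]. Geometrically shrinking layers appear in [8] and [14]. The new ingredient is an exact matching between consecutive layers.

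**Notation**: Vectors are boldface and compared coordinatewise, and $[n]=\{1,\dots,n\}$. We write
$$P_t(\lambda)=\sum_{j<t}\frac{\lambda^j}{j!},\qquad \Psi_t(\lambda)=1-e^{-\lambda}P_t(\lambda),\qquad L(y)=-\ln(1-y).$$
Thus $\Psi_t(\lambda)=\mathbb P(\mathsf{Po}(\lambda)\ge t)$ and $\Psi_t^{-1}(y)\ge L(y)\ge y$. For power series, $u\succeq v$ means that $u-v$ has nonnegative coefficients. The positive constants $c,C$ may change between occurrences. They and all implied constants may depend on the largest correction capability and on $\delta$.

## II. GPCs and Load Polynomials

**Definition 1** ([6]). A GPC has $N$ CNs, and every VN is attached to at least 2 and at most $r_{\max}$ of them. Position $i\in[I]$ contains $\gamma_iN$ CNs. Each of these has $A^{(r)}_{i,i_2,\dots,i_r}$ neighboring degree $r$ VNs whose other CNs lie at positions $i_2\le\dots\le i_r$. We let the CNs at position $i$ correct $t_i$ erasures. $\Delta$

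For erasure probability $p$, assign to each VN the monomial $x_{i_1}\cdots x_{i_r}$ given by the positions of its CNs. The *load polynomial* $F$ is $p/N$ times the sum of these monomials. Then
$$\lambda_i(\boldsymbol x):=\frac{\partial_iF(\boldsymbol x)}{\gamma_i}=p\sum_r\sum_{i_2\le\dots\le i_r}A^{(r)}_{i,i_2,\dots,i_r}x_{i_2}\cdots x_{i_r},$$
and the DE of [6, Theorem 1], with $t_i$ in place of $t$, reads
$$\boldsymbol x^{(0)}=\boldsymbol 1,\qquad x_i^{(\ell+1)}=f_i(\boldsymbol x^{(\ell)}),\qquad f_i:=\Psi_{t_i}\circ\lambda_i. \tag{1}$$
The component codes at position $i$ have length $\lambda_i(\boldsymbol 1)/p$.

**Definition 2.** A *design* consists of sizes $\gamma_i>0$ with sum 1, capabilities $t_i\ge1$, and a polynomial $F$ with nonnegative coefficients whose monomials have degree at least 2. It is *decodable* if $\boldsymbol x^{(\ell)}\to\boldsymbol 0$ in (1). Its *load* is $F(\boldsymbol 1)$ and its *gap* is $\varepsilon=\sum_i\gamma_it_i-F(\boldsymbol 1)$. $\Delta$

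Every design with rational data comes from GPCs with $p=1/n$, for all sufficiently divisible $n$. For each monomial, place equally many VNs on every set of CNs with the corresponding positions.

We may also ensure that two CNs share at most one VN. Number the CNs and the VNs, and take a prime $q$ exceeding both counts. Replace CN $u$ by copies $(u,a)$, $a\in\mathbb Z_q$, and replace VN $v$ by the $q$ VNs with neighborhoods $\{(u,a+uv):u\text{ adjacent to }v\}$. This preserves the tensors.

Rationality is no restriction, because rounding the coefficients down and the sizes up, and then renormalizing, preserves decodability.

**Example 1.** The $r$-dimensional PC with component length $n$ has $I=r$, $\gamma_i=1/r$ and $F=\frac{pn}{r}x_1\cdots x_r$.

**Example 2.** For $I=1$, decodability requires $F'<\Psi_t^{-1}$ on $(0,1)$. Put $x=\Psi_t(\lambda)$. Since $F(x)\le xF'(x)/2$,
$$F(1)\le\tfrac12\lambda x+\int_x^1\Psi_t^{-1}=\tfrac12\lambda\Psi_t(\lambda)+t\,(1-\Psi_{t+1}(\lambda)).$$
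Taking $\lambda=t=2$ gives $F(1)<1.95$. Taking $\lambda=t+t^{2/3}$ gives $F(1)\le(\frac12+o(1))t$ as $t\to\infty$. Irregular VN degrees alone therefore leave a substantial gap.

Next, define the potential
$$U(\boldsymbol x)=\sum_i\gamma_iK_{t_i}(x_i)-F(\boldsymbol x),\qquad K_t(x)=\int_0^x\Psi_t^{-1}(v)\,dv.$$
As $\Psi_t$ is the distribution function of a gamma variable with mean $t$, we have $K_t(1)=t$ and $U(\boldsymbol 1)=\varepsilon$. Part (a) below is the counterpart of [9, Lemma 1].

**Lemma 1.**

(a) For a decodable design, $U\ge0$ on $[0,1]^I$. Moreover, $U\le\varepsilon$ on the polygonal path through $\boldsymbol x^{(0)}\ge\boldsymbol x^{(1)}\ge\cdots$.

(b) Let $\boldsymbol z:(0,1)\to(0,1)^I$ be continuous, with limits $\boldsymbol 0$ at $0$ and $\boldsymbol 1$ at $1$. If $\lambda_i(\boldsymbol z(s))<\Psi_{t_i}^{-1}(z_i(s))$ for all $i$ and $s$, then the design is decodable.

*Proof.* (a) The map $\boldsymbol f$ is monotone. Hence the iterates decrease, and every $\boldsymbol x$ with $\boldsymbol x\le\boldsymbol f(\boldsymbol x)$ lies below all of them. For a decodable design, this gives
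$$\boldsymbol x\le\boldsymbol f(\boldsymbol x)\ \Longrightarrow\ \boldsymbol x=\boldsymbol 0. \tag{2}$$
We have $\partial_iU=\gamma_i(\Psi_{t_i}^{-1}(x_i)-\lambda_i(\boldsymbol x))$, which tends to $+\infty$ as $x_i\to1$. At a minimizer of $U$, each coordinate thus satisfies $x_i=0$ or $x_i=f_i(\boldsymbol x)$. By (2), the minimizer is $\boldsymbol 0$.

For $\boldsymbol x^{(\ell+1)}\le\boldsymbol x\le\boldsymbol x^{(\ell)}$, we have $\Psi_{t_i}^{-1}(x_i)\ge\lambda_i(\boldsymbol x^{(\ell)})\ge\lambda_i(\boldsymbol x)$. So $U$ does not increase along the path.

(b) The limit $\boldsymbol x^*$ of (1) has all coordinates below 1. The set of $s$ with $\boldsymbol x^*\le\boldsymbol z(s)$ is therefore nonempty, and it is closed in $(0,1)$. It is also open, since on it $x_i^*=f_i(\boldsymbol x^*)\le f_i(\boldsymbol z(s))<z_i(s)$. Hence it is all of $(0,1)$, and $\boldsymbol x^*=\boldsymbol 0$. ∎

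## III. Lower Bound on the Gap

This section leads to Theorem 1. We show that a position can be used efficiently only if the positions that decode after it, together with those of capability 1, have comparable total size. The tool is the third difference
$$\Delta^3u=u(3)-3u(2)+3u(1)-u(0).$$

Fix $T\ge2$. For $t\ge2$, the derivative $\Psi_t'$ increases strictly on $[0,t-1]$. Hence $K_t'$ is strictly concave on $[0,\Psi_t(t-1)]$. Put $a=\frac13\min_{2\le t\le T}\Psi_t(t-1)$. For $2\le t\le T$ and $0<h\le a$, the third difference of $s\mapsto K_t(sh)$ is
$$\int_0^h\big[K_t'(v+2h)-2K_t'(v+h)+K_t'(v)\big]\,dv<0. \tag{3}$$
Choose $\kappa=\kappa(T)>0$ such that (3) is at most $-\kappa$ at $h=a$ for all these $t$.

Consider a decodable design with all $t_i\le T$, and follow the path of Lemma 1(a). Label the positions with $t_i\ge2$ as $1,\dots,n$, in the order in which their coordinates reach $2a$, breaking ties arbitrarily. Label the positions with $t_i=1$ last.

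Fix $j\le n$, and let $\boldsymbol z$ be the point at which coordinate $j$ reaches $2a$. Then $z_i\le2a$ for $i\le j$. Define
$$u(s)=U\big(\tfrac s2z_1,\dots,\tfrac s2z_j,z_{j+1},\dots,z_I\big),\qquad0\le s\le3.$$
Along this segment, $F$ is a polynomial in $s$ with nonnegative coefficients, so its third difference is nonnegative. Together with (3), this gives $\Delta^3u\le-\kappa\gamma_j$.

On the other hand, Lemma 1(a) gives $u(1),u(3)\ge0$ and $u(2)\le\varepsilon$. Also $u(0)\le\sum_{i>j}\gamma_it_i$. Therefore
$$\kappa\gamma_j\le\sigma_j:=3\varepsilon+\sum_{i>j}\gamma_it_i. \tag{4}$$
It follows that $\sigma_{j-1}=\sigma_j+\gamma_jt_j\le(1+T/\kappa)\sigma_j$. We iterate this from $\sigma_0\ge1$. When $n=I$, we also apply (4) with $j=I$. This proves the following theorem.

**Theorem 1.** Consider a decodable design with $I$ positions, capabilities at most $T$ and gap $\varepsilon$. Let $\tau_1$ be the fraction of CNs with capability 1. Then
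$$3\varepsilon+\tau_1\ge(1+T/\kappa)^{-I}.$$
If $\tau_1=0$, then also $\varepsilon\ge\frac\kappa3\min_i\gamma_i$. The VN degrees and component lengths are unrestricted.

## IV. Nested GPCs

This section leads to Theorem 2, which shows that a growth condition like (4) is also sufficient. We first show that a small fraction of CNs with capability $t$, added to CNs with capability 1, can be matched exactly by a degree distribution. We then repeat this step, treating the enlarged group as if it had capability 1.

### A. Matching One Position

For $0<\alpha\le1$, put $Q=1+\alpha(P_t-1)$. The function $e^{-\nu}Q(\nu)$ decreases from 1 to 0 on $[0,\infty)$. For $y\in[0,1)$, define $\nu(y)$ and $g(y)=g_{t,\alpha}(y)$ by
$$1-y=e^{-\nu}Q(\nu),\qquad g=\nu-L=\ln Q(\nu). \tag{5}$$
Since $\int_0^1\nu\,dy=\int_0^\infty e^{-\nu}Q(\nu)\,d\nu=1+\alpha(t-1)$, we have
$$\int_0^1g(y)\,dy=\alpha(t-1). \tag{6}$$
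For $t=1$, we have $g=0$.

**Lemma 2.** For every $t\ge2$ and all sufficiently small $\alpha$, the function $g$ is a power series on the unit disc with $g(0)=0$ and $g\succeq0$. Moreover, $g\le C\ln(2+L)$ on $[0,1)$, with $C$ independent of $\alpha$.

*Proof.* All constants below are independent of $\alpha$.

*Analytic continuation.* Let $\Omega=\{\nu:\operatorname{Re}\nu>-3,\ |\operatorname{Im}\nu|<5\}$. Choose $a_0$ such that, on the part of $\Omega$ with $\operatorname{Re}\nu\ge a_0$,
$$|\arg\nu|\le\frac{\pi}{2t}\qquad\text{and}\qquad|P_t'|\le\tfrac15|P_t-1|.$$
There, $\operatorname{Re}(P_t-1)\ge0$ and hence $|Q|\ge\alpha|P_t-1|$. The rest of $\Omega$ is bounded. For small $\alpha$, we thus have $\operatorname{Re}Q\ge\frac12$ and $|Q'/Q|\le\frac15$ throughout $\Omega$. As $\Omega$ is convex, $\varphi(\nu)=\nu-\ln Q(\nu)$ is injective on it, and $|\nu|\le\frac54|\varphi(\nu)|$.

Let $\operatorname{Re}w\ge-\ln3$ and $|\operatorname{Im}w|\le\pi$. There is a real $v>-2$ with $\varphi(v)=\operatorname{Re}w$. The map $\nu\mapsto w+\ln Q(\nu)$ is $\frac15$-Lipschitz and moves the point $v+\mathrm i\operatorname{Im}w$ by at most $\pi/5<4/5$. It therefore has a fixed point within distance 1 of that point. In particular, $w\in\varphi(\Omega)$.

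Consequently, $\nu=\varphi^{-1}\circ L$ and $g$ extend analytically to the disc $|y|\le2$ slit along $[1,2]$. They have boundary values on both sides of the slit, and $|g|\le C\ln(2+|L|)$. On the upper side, $\operatorname{Im}\nu>2$, and $\operatorname{Re}\nu\to\infty$ as $y\to1$, uniformly in $\alpha$.

*Coefficients.* Wherever $L$ is bounded, so is $\nu$, and then $g=O(\alpha)$. Cauchy's formula on the slit disc gives the $k$th coefficient as
$$g_k=\frac1\pi\int_1^2\arg Q(\nu(s+\mathrm i0))\,\frac{ds}{s^{k+1}}+O(\alpha2^{-k}).$$
Choose $s_0\in(1,2)$ such that $\operatorname{Re}\nu\ge a_0$ for $1<s\le s_0$. On this interval, $\operatorname{Im}Q\ge\alpha\operatorname{Im}\nu>2\alpha$. Thus $\arg Q$ is positive there, and it is at least $c\alpha$ on a fixed interval $[s_1,s_2]\subset(1,s_0)$. On $[s_0,2]$, it is $O(\alpha)$. Hence
$$g_k\ge\alpha\,(cs_2^{-k}-Cs_0^{-k}),$$
which is positive for all $k\ge k_0$, with $k_0$ independent of $\alpha$.

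On $|y|\le\frac12$, we have $g=\alpha(P_t(L)-1)+O(\alpha^2)$, and $P_t(L)-1\succeq L$. For $1\le k<k_0$, this gives $g_k\ge\alpha/k-C\alpha^2$, which is positive for small $\alpha$. ∎

### B. Code Construction

Fix $\alpha_0=\alpha_0(T)\in(0,1)$ such that Lemma 2 holds for all $\alpha\le\alpha_0$ and $2\le t\le T$. Given sizes and capabilities $t_i\le T$, put
$$S_i=\sum_{j\ge i}\gamma_j,\qquad\alpha_i=\frac{\gamma_i}{S_i},\qquad Y_i(\boldsymbol x)=\frac1{S_i}\sum_{j\ge i}\gamma_jx_j,$$
and assume that
$$\alpha_i\le\alpha_0\quad\text{whenever }t_i\ge2. \tag{7}$$
In particular, $t_I=1$. With $g_i=g_{t_i,\alpha_i}$, define
$$F_\infty=\int_0^{Y_1}L(y)\,dy+\sum_{i=1}^IS_i\int_0^{Y_i}g_i(y)\,dy.$$
A term $Y_i^k$ describes degree $k$ VNs spread uniformly over the CNs at positions $i,\dots,I$. By Lemma 2, all coefficients are nonnegative and all degrees are at least 2. By (6),
$$F_\infty(\boldsymbol 1)=1+\sum_i\gamma_i(t_i-1)=\sum_i\gamma_it_i.$$

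We now exhibit a curve of fixed points. For $s\in(0,1)$, set
$$y_1=s,\qquad L(y_{i+1})=L(y_i)+g_i(y_i),\qquad z_i=\Psi_{t_i}(L(y_{i+1})).$$
Equation (5) says that $y_i=(1-\alpha_i)y_{i+1}+\alpha_iz_i$. Since $\alpha_I=1$, backward induction gives $Y_i(\boldsymbol z)=y_i$. Therefore
$$\frac{\partial_jF_\infty(\boldsymbol z)}{\gamma_j}=L(y_1)+\sum_{i\le j}g_i(y_i)=L(y_{j+1})=\Psi_{t_j}^{-1}(z_j).$$
Let $F_r$ consist of the terms of $F_\infty$ of degree at most $r$. This truncation strictly lowers the left side. The curve runs from $\boldsymbol 0$ to $\boldsymbol 1$, so $F_r$ is decodable by Lemma 1(b).

It remains to bound the cost of truncation. For any series $g\succeq0$,
$$\sum_{k\ge r}\frac{g_k}{k+1}\le2\int_{1-1/r}^1g(y)\,dy,\qquad\sum_{k<r}g_k\le e\,g(1-1/r).$$
For each $g_i$, Lemma 2 bounds these quantities by $O(r^{-1}\ln\ln r)$ and $O(\ln\ln r)$, respectively. For $L$, the first sum equals $1/r$ and the second is at most $1+\ln r$. This proves the following theorem.

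**Theorem 2.** Suppose that the sizes and capabilities $t_i\le T$ satisfy (7), and let $W=\sum_iS_i$. For every $r\ge16$, the design $F_r$ is decodable, has $r_{\max}\le r$, and satisfies
$$\varepsilon\le CW\,\frac{\ln\ln r}{r},\qquad\sum_i\gamma_i\lambda_i(\boldsymbol 1)\le\ln r+CW\ln\ln r.$$

## V. GPCs with Small Maximum Degree

The nested GPCs have VNs of degree about $1/\varepsilon$. This section leads to Theorem 3, which avoids them. We replace $L$ by a power law, so that the large positions start decoding long after the small ones. A high-degree VN can then give up its connections to the large positions.

Throughout, all capabilities equal some $t\ge1$. Fix $\delta>0$ and put
$$b=1+\delta,\qquad\beta=1/b,\qquad\mu(y)=(1-y)^{-\beta}-1.$$
For $k\ge1$, the $k$th coefficient of $\mu$ is positive and of order $k^{\beta-1}$.

### A. Matching One Stage

**Lemma 3.** There exist $d\ge1$, positive numbers $w_1,\dots,w_d$, positive probabilities $\pi_1,\dots,\pi_d$ with sum 1, $\alpha\in(0,1)$ and $\rho\in(1-\alpha,1)$ with the following property. Put
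$$X(y)=\sum_a\pi_a\Psi_t(w_a\mu(y)),\qquad h(y)=(1-\alpha)y+\alpha X(y).$$
Then $\xi=\mu\circ h^{-1}$ is a power series on the unit disc, and $(1-\alpha)\mu\preceq\rho\xi\preceq C\mu$.

*Proof.* Choose $\frac\pi2<\theta<\theta'<\min(\pi,\frac\pi{2\beta})$. Let
$$\mathcal D=\{y:0<|1-y|<3,\ |\arg(1-y)|<\theta\},$$
and define $\mathcal D'$ in the same way with $4$ and $\theta'$. We use the transfer theorem of Flajolet and Odlyzko [15, Theorem 1], in the uniform form given by its contour-integral proof: if $E$ is analytic on $\mathcal D$ and $|E(y)|\le\eta|1-y|^{-\beta}$ there, then
$$|E_k|\le C(\beta,\theta)\,\eta\,k^{\beta-1}\qquad(k\ge1). \tag{8}$$

*A continuous mixture.* On $\mathcal D'$, we have $\operatorname{Re}(1+\mu)\ge c|1+\mu|\ge c/4$. Let $w$ have density $w^be^{-w}/\Gamma(b+1)$, and put $X_\infty=\mathbb E\,\Psi_t(w\mu)$. Integration gives
$$1-X_\infty=(1-y)^{1+\beta}\sum_{j<t}\binom{b+j}{j}\big(1-(1-y)^\beta\big)^j.$$
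Since $\mu'=\beta(1-y)^{-1-\beta}$ and $1-(1-y)^\beta\succeq0$, it follows that
$$\mu'\cdot(y-X_\infty)=\mu'\cdot(1-X_\infty)-\beta(1+\mu)\succeq-\beta\mu. \tag{9}$$

*A finite mixture.* Define $X_n$ by replacing $w$ with $\tilde w=\min(\lceil nw\rceil/n,n)$. Then $\min(w,1)\le\tilde w\le w+1$. Away from $y=1$, the function $\mu$ is bounded and $\operatorname{Re}\mu\ge-1+c/4$. Dominated convergence shows that $X_n\to X_\infty$ uniformly there.

Near $y=1$, we have $|1-\Psi_t(\tilde w\mu)|\le Ce^{-c\tilde w|\mu|}$. Hence
$$|1-X_n|\le C|\mu|^{-b-1}\le C|1-y|^{1+\beta},$$
uniformly in $n$. Together, these facts give $\sup_{\mathcal D'}|X_n-X_\infty|/|1-y|\to0$. By (8) and (9), we can fix $X=X_n$ such that $H=y-X$ satisfies
$$H(0)=0,\qquad|H|\le C|1-y|\text{ on }\mathcal D',\qquad\mu'H\succeq-\tfrac{1+3\beta}4\mu.$$

*Inversion.* For some $c>0$ and every $m\in\mathcal D$, the disc $|y-m|\le2c|1-m|$ lies in $\mathcal D'$. On the disc of half this radius, Cauchy's estimate bounds $H'$ uniformly. For small $\alpha$, the map $y\mapsto m+\alpha H(y)$ is therefore a contraction of the smaller disc. Its fixed point is analytic in $m$ and equals $m+\alpha H(m)+O(\alpha^2|1-m|)$.

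For $m\in[0,1)$, the real inverse $y=h^{-1}(m)$ satisfies $|y-m|\le C\alpha(1-y)$, so it is this fixed point. Taylor's formula now gives
$$\xi=\mu+\alpha\mu'H+O(\alpha^2|1-m|^{-\beta})\quad\text{on }\mathcal D.$$
Also $\xi(0)=0$. By (8), for small $\alpha$ we have $(1-\alpha\frac{1+\beta}2)\mu\preceq\xi\preceq C\mu$. Take $\rho=(1-\alpha)/(1-\alpha\frac{1+\beta}2)$. ∎

### B. Code Construction

Let $J$ be a large even integer. We use positions $(j,a)$ with $j\in[J]$ and $a\in[d]$, and call $j$ the *stage*. We add one further position $0$. The sizes are
$$\gamma_{j,a}=\alpha\rho^{j-1}\pi_a/w_a,\qquad\gamma_0=\rho^{J/4}.$$
Their sum is bounded away from zero. At the end, we divide the sizes and the load polynomial by this sum, which leaves (1) unchanged.

Define linear forms by $Y_{J+1}=x_0$ and $Y_j=(1-\alpha)Y_{j+1}+\alpha\sum_a\pi_ax_{j,a}$. Put $G=\sum_{j=1}^JB_j(Y_j)$, where $B_j(0)=0$ and
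$$B_1'=\xi,\qquad B_j'=\rho^{j-2}\big(\rho\xi-(1-\alpha)\mu\big)\quad(j\ge2).$$
By Lemma 3, $B_j(y)=\sum_{k\ge2}B_{j,k}y^k$ with
$$0\le B_{j,k}\le C\rho^jk^{\beta-2}. \tag{10}$$

For $s\in(0,1)$, set
$$y_{J+1}=z_0=s,\qquad y_j=h(y_{j+1}),\qquad z_{j,a}=\Psi_t(w_a\mu(y_{j+1})).$$
This curve increases from $\boldsymbol 0$ to $\boldsymbol 1$, and $Y_j(\boldsymbol z)=y_j$. Induction on $j$ gives
$$\sum_{m\le j}(1-\alpha)^{j-m}B_m'(y_m)=\rho^{j-1}\xi(y_j)=\rho^{j-1}\mu(y_{j+1}). \tag{11}$$
By the chain rule,
$$\partial_{j,a}G(\boldsymbol z)=\gamma_{j,a}\Psi_t^{-1}(z_{j,a}),\qquad0\le\partial_0G(\boldsymbol z)\le\rho^J\mu(s). \tag{12}$$
Integrating along the curve yields
$$G(\boldsymbol 1)\ge t\sum_{j,a}\gamma_{j,a}. \tag{13}$$
If position $i$ occurs in $Y_j$, then $\partial_iY_m=(1-\alpha)^{j-m}\partial_iY_j$ for $m\le j$. Since $\xi(y)\ge cy$, equation (11) also gives, for every position $i$ and every $j\le J$,
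$$\partial_iG(\boldsymbol z)\ge c\rho^Jy_j\,\partial_iY_j. \tag{14}$$

### C. Degree Reduction

Put $k_*=\rho^{-J/2}$, $\eta=\rho^{3J}$ and $R=(A_0J)^{1+b}$. We first choose the constant $A_0$ large, and then take $J$ large.

Discard all terms $B_{j,k}Y_j^k$ with $j>J/2$ or $k>k_*$. By (10), this removes load $e^{-\Omega(J)}$. In each remaining term, replace $Y_j^k$ by a polynomial $M_{j,k}$ as follows.

For $k\le R$, put $M_{j,k}=Y_j^k$. For $k>R$, let $q$ be the least integer such that $\sigma=(1-\alpha)^q$ satisfies $k\sigma\le R$. Then $k\sigma>(1-\alpha)R$. Also $q\le J/2$, because $1-\alpha<\rho$. Put
$$M_{j,k}=\sum_{(1-\alpha)R/2\le n\le2R}\binom kn\sigma^n(1-\sigma)^{k-n}\,Y_{j+q}^n.$$
This removes the connections to stages $j,\dots,j+q-1$ and discards VNs whose remaining degree is atypical. The Chernoff bound gives $M_{j,k}(\boldsymbol 1)\ge1-2e^{-cR}$.

For $k>R$ and every position $i$, we claim that along the curve
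$$\partial_iM_{j,k}\le(1+\eta)\,\partial_i(Y_j^k)+\eta\,y_{j+q}\,\partial_iY_{j+q}. \tag{15}$$
Let $v=(A_0J)^{-b}$, so that $vR=A_0J$.

*Case 1: $y_{j+q}<1-v$.* The derivative of $M_{j,k}$ with respect to $Y_{j+q}$ is at most
$$2R\,(1-v)^{(1-\alpha)R/2-2}\,y_{j+q}\le\eta\,y_{j+q}.$$

*Case 2: $y_{j+q}\ge1-v$.* For $y\ge1-v$, we have $\mu(y)\ge A_0J-1$. Hence $1-X(y)\le e^{-c\mu(y)}\le1-y$, and so $h(y)\ge y$. Thus $y_j,\dots,y_{j+q}$ are all at least $1-v$.

Put $\hat y=1-\sigma+\sigma y_{j+q}$. Expanding the recursion for $y_j$ gives $0\le\hat y-y_j\le e^{-c(A_0J-1)}$. Since $k\le k_*$, it follows that $(\hat y/y_j)^{k-1}\le1+\eta$. Completing the binomial sum, we obtain
$$\partial_iM_{j,k}\le k\hat y^{k-1}\sigma\,\partial_iY_{j+q}\le(1+\eta)\,ky_j^{k-1}\partial_iY_j.$$
This proves (15).

Now put $F=(1-\rho^J)\sum B_{j,k}M_{j,k}$, where the sum runs over the retained terms. By (10), (14) and (15),
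$$\partial_iF(\boldsymbol z)\le(1-\rho^J)(1+C\eta\rho^{-J})\,\partial_iG(\boldsymbol z)<\partial_iG(\boldsymbol z).$$
In view of (12), the condition of Lemma 1(b) holds at every position $(j,a)$.

At position $0$ and for $s\le\frac12$, we have $\partial_0F(\boldsymbol z)\le\rho^J\mu(s)\le2\rho^Js$. For $s>\frac12$, we use
$$\partial_0F(\boldsymbol z)\le\partial_0F(\boldsymbol 1)\le\sum B_{j,k}\,k_*(1-\alpha)^{J+1-j}\le CJ\rho^{J/2}.$$
In both cases, $\partial_0F(\boldsymbol z)<\gamma_0s\le\gamma_0\Psi_t^{-1}(s)$. The design is therefore decodable.

It has $dJ+1$ positions and degrees between 2 and $2R$. Since $G(\boldsymbol 1)-F(\boldsymbol 1)=e^{-\Omega(J)}$, inequality (13) shows that its gap is $e^{-\Omega(J)}$. Taking $J$ proportional to $\log\frac1\varepsilon$ proves the following theorem.

**Theorem 3.** Fix $t\ge1$ and $\delta>0$. For every $\varepsilon\in(0,\frac12)$, there is a decodable design with all capabilities equal to $t$, gap at most $\varepsilon$, and
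$$I=O\big(\log\tfrac1\varepsilon\big),\qquad r_{\max}=O\big(\log^{2+\delta}\tfrac1\varepsilon\big).$$
Its component lengths depend on the position.

## VI. Applications of the Bounds

### A. Optimal Gap with $I$ Positions

Fix $t\ge2$ and $T=t$. Let $\varepsilon_t(I)$ be the infimum of the gap over decodable designs with $I$ positions and all capabilities equal to $t$.

Raising a capability from 1 to $t$ preserves decodability. We may thus apply Theorem 2 with some positions treated as having capability 1, at an additional gap of $t-1$ times their total size. For unrestricted sizes, take
$$\gamma_i=\alpha_0(1-\alpha_0)^{i-1}\quad(i<I),\qquad\gamma_I=(1-\alpha_0)^{I-1}, \tag{16}$$
and treat only the last position in this way. For equal sizes, treat the last $\min(I,\lceil1/\alpha_0\rceil)$ positions in this way. In both cases, let $r\to\infty$.

Equal component lengths can be enforced without adding positions. Given a decodable $F$, take $\zeta\in(0,1)$ and $\Lambda=\max_i\lambda_i(\boldsymbol 1)$, and replace $F$ by
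$$(1-\zeta)F+\sum_i\gamma_i\big(\Lambda-(1-\zeta)\lambda_i(\boldsymbol 1)\big)\frac{x_i^D}{D}.$$
All component lengths now equal $\Lambda/p$. Choose $D\ge2$ with $\Lambda(1-e^{-\Lambda})^{D-2}\le\zeta$. The new DE limit satisfies $x_i\le1-e^{-\Lambda}$, and hence
$$\Psi_t^{-1}(x_i)\le(1-\zeta)\lambda_i(\boldsymbol x)+\zeta\Psi_t^{-1}(x_i).$$
By (2) for the original design, $\boldsymbol x=\boldsymbol 0$. The gap grows by at most $\zeta t$. Together with Theorem 1, we obtain the main result.

**Corollary 1.** For fixed $t\ge2$,
$$\tfrac13(1+t/\kappa)^{-I}\le\varepsilon_t(I)\le(t-1)(1-\alpha_0)^{I-1}.$$
If all positions must have equal size, the infimum is $\Theta(1/I)$. Both statements remain true if all component codes must have equal length, as long as the VN degrees are unrestricted.

### B. VN Degrees

We adapt the classical bound on the density of a code, see [5], [16]. Consider a decodable design with all capabilities equal to $t$, and let $\boldsymbol x=\boldsymbol x^{(1)}$. We have $U(\boldsymbol x)\ge0$ and $F(\boldsymbol 1)-F(\boldsymbol x)\le\sum_i\gamma_i\lambda_i(\boldsymbol 1)(1-x_i)$. Therefore
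$$\varepsilon\ge\sum_i\gamma_i\int_{\lambda_i(\boldsymbol 1)}^\infty(1-\Psi_t(v))\,dv\ge\sum_i\gamma_ie^{-\lambda_i(\boldsymbol 1)}. \tag{17}$$
The average VN degree $\bar r$ satisfies $\sum_i\gamma_i\lambda_i(\boldsymbol 1)=\bar rF(\boldsymbol 1)\le\bar rt$. Jensen's inequality gives $\varepsilon\ge e^{-\bar rt}$.

For the converse direction, the sizes (16) have $W\le1/\alpha_0$. We apply Theorem 2 with $r=\lceil\frac1\varepsilon\ln\frac1\varepsilon\rceil$ and with the least $I$ such that $(t-1)\gamma_I\le\varepsilon/2$.

**Corollary 2.** For a fixed common capability $t\ge2$, every decodable design with gap at most $\varepsilon$ has $r_{\max}\ge\bar r\ge\frac1t\ln\frac1\varepsilon$. As $\varepsilon\to0$, nested GPCs with unequal component lengths attain this bound on $\bar r$ within a factor $1+o(1)$, using $O(\log\frac1\varepsilon)$ positions.

The unequal lengths in Theorem 3 cannot be avoided. Suppose that $\lambda_i(\boldsymbol 1)=\Lambda$ for all $i$, and put $x=1-1/r_{\max}$. Then $\lambda_i(x\boldsymbol 1)\ge\Lambda/e$, so (2) forces $\Lambda<e\Psi_t^{-1}(x)=O(\log r_{\max})$. By (17), $\varepsilon\ge r_{\max}^{-O(1)}$.

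### C. Mixtures of Component Codes

Prescribe the fraction $\tau_t$ of CNs with each capability $t\le T$, and let $0<\varepsilon\le\frac12$. Set aside all CNs of capability 1 and a fraction $\varepsilon/(2T)$ of every other class. Place them in at most $T$ final positions and treat them as having capability 1. This costs a gap below $\varepsilon/2$, and their total size is at least $(\varepsilon+\tau_1)/(2T)$.

Add the remaining positions from back to front, one class at a time, making each as large as (7) permits. Every step either multiplies the total size by $1/(1-\alpha_0)$ or exhausts a class. Theorem 2 with large $r$ now gives the upper bound below, and Theorem 1 gives the lower bound.

**Corollary 3.** For a prescribed mixture of capabilities at most $T$ and for $\varepsilon>0$ with $\varepsilon+\tau_1\le\frac12$, the least number of positions of a decodable design with gap at most $\varepsilon$ is
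$$\Theta\Big(\log\frac1{\varepsilon+\tau_1}\Big).$$
The constants depend only on $T$, and degrees and lengths are unrestricted. For any such mixture, a fixed number of positions allows arbitrarily small gaps if and only if $\tau_1>0$.

## VII. Conclusion

Under DE and for fixed $t\ge2$, irregular degrees cannot close the gap with finitely many positions. They can make it exponentially small in the number of positions, provided that the positions have unequal sizes. We have not optimized the constants or studied finite-length performance. It remains open to find the exact exponential rate of $\varepsilon_t(I)$, and to decide whether $I$ and $r_{\max}$ can both be $O(\log\frac1\varepsilon)$.
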